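# DOUGLAS–RACHFORD SPLITTING WITH NONCONVERGENT STEP SIZES FOR CONVEX VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas–Rachford algorithm for a solvable inclusion $0\in\partial f(u)+\partial g(u)$, with $f,g$ convex, when the step sizes $\lambda_n$ need not converge. Weak convergence holds if the sums of consecutive terms of $\lambda_n/\mu_n-\mu_n/\lambda_n$ are bounded in modulus by a constant less than $1$, where $\{\mu_n\}$ has bounded variation and a positive lower bound. Exact thresholds are obtained when $f$, the function treated second, has more structure. For $f$ quadratic on a closed affine subspace, alternating steps $a<b$ give convergence for all problems if and only if $b/a<3+2\sqrt2$. For $f$ affine on a closed affine subspace of a separable space, independent identically distributed steps give almost sure convergence for all problems and all laws on $[a,b]$ if and only if $b/a\le2+\sqrt3$. In the same class, the exact condition for a given law on $[a,b]$ with symmetrically distributed logarithm is $\mathbb E\lambda_1^2\,\mathbb E\lambda_1^{-2}\le4$.

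**Keywords:** variational inclusion; Douglas–Rachford splitting; variable step size; alternating direction method of multipliers; almost sure convergence.

**2020 AMS Subject Classification:** 47H05, 47J25, 65K05, 90C25.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $f,g:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous. With $A=\partial f$ and $B=\partial g$, we look for $u\in H$ such that

$$0\in Au+Bu. \tag{1.1}$$

We always assume that a solution exists. Equivalently, the set

$$Z=\{(x,v): v\in Ax,\ -v\in Bx\}$$

is nonempty. Two instances of (1.1) deserve mention.

(a) If $f$ is differentiable, then (1.1) is the mixed variational inequality

$$\langle Au,y-u\rangle+g(y)-g(u)\ge0,\quad\forall\,y\in H.$$

Quadratic $f$ gives regularized least squares and convex quadratic programming.

(b) If $f$ is the indicator function of a closed affine subspace, then (1.1) is the optimality condition for minimizing $g$ under linear constraints. This is the setting of the method of partial inverses [2] and of progressive hedging [3].

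Wang and Lou [1] studied (1.1) for an inverse strongly monotone $A$ and a maximal monotone $B$, together with a nonexpansive mapping $S$. They used the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big),$$

where $J^B_\lambda=(I+\lambda B)^{-1}$. Their steps lie in a compact interval and satisfy $\lambda_{n+1}-\lambda_n\to0$, but need not converge.

In this scheme the two operators receive different steps, $(1-\alpha_n)\lambda_n$ and $\lambda_n$. As a result, identity (3.2) and Theorem 3.1 of [1] fail as stated. Take $H=\mathbb R$, $S=I$, $A\equiv1$, $B\equiv-1$, $u=0$, $\beta_n=1/2$ and $\alpha_n=1/(n+2)$. Then

$$x_{n+1}=x_n+\frac{\lambda_n-x_n}{2(n+2)}.$$

For $\lambda_n\equiv1$ the limit is $1$, while the solution nearest to $u$ is $0$. If $\lambda_n$ travels slowly between $1$ and $2$ and rests long enough at each end, there is no limit. If $\lambda_n$ alternates between $1$ and $2$, then $x_n\to3/2$. Thus convergence depends on averages of the steps, and slow variation does not secure it.

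The example suggests a question about the Douglas–Rachford algorithm [4], which needs no inverse strong monotonicity. Given $v_0\in Ax_0$, it reads

$$y_n=J^B_{\lambda_n}(x_{n-1}-\lambda_nv_{n-1}),\quad x_n=J^A_{\lambda_n}(y_n+\lambda_nv_{n-1}),\quad v_n=v_{n-1}+\frac{y_n-x_n}{\lambda_n}. \tag{1.2}$$

Here too there are two different steps: $\lambda_n$ for $x_n$ and $1/\lambda_n$ for $v_n$. Is it enough to balance them on average?

For constant steps, weak convergence of (1.2) was proved by Svaiter [5]. Variable penalties in the alternating direction method of multipliers (ADMM) were treated in [6, 7]. Lorenz and Tran-Dinh [8] proved convergence of (1.2) for maximal monotone operators when

$$\inf_n\lambda_n>0,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty. \tag{1.3}$$

Recently, Atenas et al. [9] extended this theory to other splittings; see also [10], and [11] for best-iterate residual bounds under an online rule. To our knowledge, all earlier theorems giving convergence of (1.2) for arbitrary convex $f,g$ require the steps to converge. Cyclic parameters are classical for positive definite linear systems [12]. Projective splitting [13] allows freely varying parameters, but is a different algorithm.

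In this paper we answer the question affirmatively for subdifferentials. Theorem 3.1 applies to all convex $f,g$, includes (1.3), and allows oscillations that never decay. Theorem 3.3 gives the exact threshold for alternating steps when $f$ is quadratic on a closed affine subspace. Corollary 3.6 gives exact thresholds for random steps when $f$ is affine on such a subspace and $H$ is separable. The function $g$ is arbitrary throughout, and convergence is in the weak topology.

The proofs combine subgradient inequalities at consecutive iterates, in the spirit of performance estimation [14]. Lagrangian values serve as merit functions for this algorithm in [15]. Here the Lagrangian value is weighted by the accumulated imbalance of the two steps.

## 2. Preliminaries

We write $t^\pm=\max\{\pm t,0\}$ and use the following terminology.

(1) The function $f$ is *partial quadratic* if $f(x)=\frac12\langle Mx,x\rangle+\langle c,x\rangle+c_0$ on a closed affine subspace $W$ and $f=+\infty$ elsewhere. Here $M$ is bounded, self-adjoint and positive semidefinite, and $W=H$ is allowed.

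(2) It is *partial affine* if one can take $M=0$.

(3) The algorithm (1.2) *converges* if $(x_n,v_n)$ converges weakly to a point of $Z$.

For $n\ge1$, put

$$w_n=\frac{x_{n-1}-y_n}{\lambda_n}-v_{n-1},\quad p_n=v_n+w_n,\quad q_n=x_n-y_n,\quad r_n=\lambda_np_n+q_n.$$

Then $v_n\in\partial f(x_n)$, $w_n\in\partial g(y_n)$, and

$$x_{n-1}-x_n=\lambda_np_n,\qquad v_{n-1}-v_n=q_n/\lambda_n. \tag{2.1}$$

Monotonicity of $\partial f$ gives $\langle p_n,q_n\rangle\ge0$.

Two changes of variables will be used.

*Centering.* Given $(x_*,v_*)\in Z$, replace $f$ by $f(x_*+\cdot)-f(x_*)-\langle v_*,\cdot\rangle$ and $g$ by $g(x_*+\cdot)-g(x_*)+\langle v_*,\cdot\rangle$. The iterates become $(x_n-x_*,v_n-v_*)$, while $p_n,q_n$ are unchanged. Afterwards $x_*=v_*=0$, $f,g\ge0$ and $f(0)=g(0)=0$. In these coordinates, set

$$V_n=\|x_n\|^2+\|v_n\|^2,\qquad L_n=f(x_n)+g(y_n)-\langle v_n,q_n\rangle,$$

$$D(i,j)=f(x_i)-f(x_j)-\langle v_j,x_i-x_j\rangle\ge0,$$

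where either index may be $*$.

*Scaling by $\mu>0$.* Replace $f,g$ by $f(\sqrt\mu\,\cdot)$, $g(\sqrt\mu\,\cdot)$ and $\lambda_n$ by $\lambda_n/\mu$. Then $x_n,y_n,q_n$ are divided by $\sqrt\mu$, and $v_n,w_n,p_n$ are multiplied by $\sqrt\mu$. The numbers $L_n$ and $\langle p_n,q_n\rangle$ are unchanged.

Both operations preserve the classes (1) and (2). The main results rest on the following lemmas.

**Lemma 2.1** (Opial; see [16]) *Let $C$ be a nonempty subset of a Hilbert space. If $\lim\|z_n-z\|$ exists for every $z\in C$ and all weak sequential cluster points of $\{z_n\}$ lie in $C$, then $\{z_n\}$ converges weakly to a point of $C$.*

**Lemma 2.2** (see [17]) *Let $\Psi_n,b_n\ge0$ be integrable and adapted to a filtration $\{\mathcal F_n\}$, and let $\eta_n\ge0$ be summable constants. If*

$$\mathbb E(\Psi_n+b_n\mid\mathcal F_{n-1})\le(1+\eta_n)\Psi_{n-1},$$

*then almost surely $\{\Psi_n\}$ has a finite limit and $\sum b_n<\infty$. This includes deterministic sequences.*

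**Lemma 2.3.** *Center at a point of $Z$. For $n\ge1$,*

$$-\langle q_n,v_n\rangle\le L_n\le L_n+\langle p_n,q_n\rangle\le\langle p_n,x_n\rangle. \tag{2.2}$$

*For $n\ge2$, write $\lambda=\lambda_n$, $s_n=\lambda-\lambda^{-1}$ and $R_n=2\lambda D(*,n)+2\lambda^{-1}D(n,*)$. Then*

$$V_n-V_{n-1}\le-2s_nL_n-\lambda^2\|p_n\|^2-\lambda^{-2}\|q_n\|^2-2\lambda\langle p_n,q_n\rangle-R_n, \tag{2.3}$$

$$L_n-L_{n-1}\le\langle\lambda^{-1}q_{n-1}-p_n,r_n\rangle-D(n-1,n), \tag{2.4}$$

$$L_{n-1}-L_n\le\langle p_{n-1},r_n-q_{n-1}\rangle-\lambda^{-1}\|q_n\|^2-D(n,n-1). \tag{2.5}$$

**Proof.** Since $\langle w_n,y_n\rangle\ge g(y_n)\ge0$, we have

$$\langle p_n,x_n\rangle=\langle v_n,x_n\rangle+\langle w_n,y_n\rangle+\langle p_n-v_n,q_n\rangle\ge L_n+\langle p_n,q_n\rangle+D(*,n)$$

and $\langle q_n,v_n\rangle\ge D(n,*)-L_n$. These give (2.2). They also give (2.3), because by (2.1),

$$V_{n-1}-V_n=2\lambda\langle p_n,x_n\rangle+\lambda^2\|p_n\|^2+2\lambda^{-1}\langle q_n,v_n\rangle+\lambda^{-2}\|q_n\|^2.$$

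Next, $y_{n-1}-y_n=r_n-q_{n-1}$. The subgradient inequality for $g$ at $y_n$ shows that $L_n-L_{n-1}+D(n-1,n)$ is at most

$$\begin{aligned}&-\lambda\langle v_n,p_n\rangle+\langle p_n-v_n,q_{n-1}-r_n\rangle-\langle v_n,q_n\rangle+\langle v_{n-1},q_{n-1}\rangle\\&\qquad=\langle p_n,q_{n-1}-r_n\rangle+\langle v_{n-1}-v_n,q_{n-1}\rangle.\end{aligned}$$

The subgradient inequality at $y_{n-1}$ shows that $L_{n-1}-L_n+D(n,n-1)$ is at most

$$\begin{aligned}&\lambda\langle v_{n-1},p_n\rangle+\langle p_{n-1}-v_{n-1},r_n-q_{n-1}\rangle-\langle v_{n-1},q_{n-1}\rangle+\langle v_n,q_n\rangle\\&\qquad=\langle p_{n-1},r_n-q_{n-1}\rangle-\langle v_{n-1}-v_n,q_n\rangle.\end{aligned}$$

Now (2.4) and (2.5) follow from (2.1). □

**Lemma 2.4.** *Suppose that $p_n,q_n\to0$ and that, for some $\mu>0$,*

$$\mu^{-1}\|x_n-x_*\|^2+\mu\|v_n-v_*\|^2$$

*has a finite limit for each $(x_*,v_*)$ in a dense subset of $Z$. Then (1.2) converges.*

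**Proof.** The iterates are bounded. By the triangle inequality, the limit exists for every point of $Z$. Let $(x_n,v_n)\rightharpoonup(\bar x,\bar v)$ along a subsequence, so that $(y_n,w_n)\rightharpoonup(\bar x,-\bar v)$ along it. For all $z,z'\in H$,

$$f(z)+g(z')\ge f(x_n)+g(y_n)+\langle v_n,z\rangle+\langle w_n,z'\rangle-\langle p_n,x_n\rangle+\langle w_n,q_n\rangle.$$

Weak lower semicontinuity gives $f(z)+g(z')\ge f(\bar x)+g(\bar x)+\langle\bar v,z-z'\rangle$. In particular, $f(\bar x)$ and $g(\bar x)$ are finite. Taking $z'=\bar x$ and then $z=\bar x$ shows that $(\bar x,\bar v)\in Z$. Apply Lemma 2.1. □

The last lemma is a standard averaging calculation.

**Lemma 2.5.** *Let $G_\varepsilon=I+\varepsilon G'+\varepsilon^2G''+O(\varepsilon^3)$ be linear operators on a Euclidean space. Suppose that $G'$ is skew-adjoint and its kernel is spanned by a unit vector $e$. Put $\beta=\langle G''e,e\rangle$. For fixed $T>0$ and $N=\lfloor T/\varepsilon^2\rfloor$, we have $G_\varepsilon^Ne\to\exp(\beta T)e$ as $\varepsilon\to0$.*

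**Proof.** Since $\|G_\varepsilon\|\le1+O(\varepsilon^2)$, the powers up to $N$ are uniformly bounded. The range of $G'$ is $e^\perp$, so $G'e'=\beta e-G''e$ for some $e'$. Then

$$G_\varepsilon(e+\varepsilon e')=(1+\beta\varepsilon^2)(e+\varepsilon e')+O(\varepsilon^3).$$

After $N$ iterations the total error is $O(\varepsilon)$. □

## 3. Main results

We begin with arbitrary convex $f$ and $g$.

**Theorem 3.1.** *Let $\{\lambda_n\}$ be positive. Suppose that there are a sequence $\{\mu_n\}$ and a constant $\Delta<1$ such that*

*(i) $\inf\mu_n>0$ and $\sum|\mu_{n+1}-\mu_n|<\infty$;*

*(ii) $\displaystyle\Big|\sum_{k=j}^n\Big(\frac{\lambda_k}{\mu_k}-\frac{\mu_k}{\lambda_k}\Big)\Big|\le\Delta$ for all $n\ge j\ge1$.*

*Then (1.2) converges.*

**Proof.** Center at an arbitrary point of $Z$. For $|t|<1$, define

$$U_n(t)=t^+\|q_n\|^2+t^-\big(\|p_n\|^2-2\langle p_n,q_n\rangle\big),\qquad\Phi_n(t)=V_n+2tL_n+U_n(t).$$

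By (2.2) and the inequality $2|t|\xi\eta\le\sqrt{|t|}\,(\xi^2+|t|\eta^2)$,

$$\Phi_n(t)\ge\big(1-\sqrt{|t|}\big)\big(V_n+t^+\|q_n\|^2+t^-\|p_n\|^2\big). \tag{3.1}$$

If $n\ge2$, $\lambda=\lambda_n$ and $t'=t+s_n$, then (2.3) gives

$$\begin{aligned}\Phi_n(t')-\Phi_{n-1}(t)\le{}&2t(L_n-L_{n-1})+U_n(t')-U_{n-1}(t)\\&-\lambda^2\|p_n\|^2-\lambda^{-2}\|q_n\|^2-2\lambda\langle p_n,q_n\rangle-R_n.\end{aligned} \tag{3.2}$$

First, we show that if $|t|,|t'|\le\sigma<1/2$, then

$$\Phi_n(t')\le\Phi_{n-1}(t)-(1-2\sigma)\big(\lambda^2\|p_n\|^2+\lambda^{-2}\|q_n\|^2\big). \tag{3.3}$$

Since $|s_n|<1$, we have $1/2<\lambda<2$. For $t\ge0$, use (2.4) and

$$2\langle q_{n-1},r_n/\lambda\rangle\le\|q_{n-1}\|^2+\|r_n/\lambda\|^2.$$

For $t<0$, use (2.5) and $2\langle p_{n-1},r_n\rangle\le\|p_{n-1}\|^2+\|r_n\|^2$. In both cases the terms with index $n-1$ cancel. The right side of (3.2) is therefore at most

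$$-c_1\|p_n\|^2-c_2\|q_n\|^2-2c_3\langle p_n,q_n\rangle,$$

where

$$\begin{aligned}c_1&=\lambda^2+(2\lambda-1)t^+-\lambda^2t^--(t')^-,\\c_2&=\lambda^{-2}+(2\lambda^{-1}-1)t^--\lambda^{-2}t^+-(t')^+,\\c_3&=\lambda(1-t^-)+(1-\lambda^{-1})t^++(t')^-.\end{aligned}$$

The bounds $|t|<1/2<\lambda$ give $c_3\ge0$. If $\lambda\ge1$, then

$$c_1\ge(1-\sigma)\lambda^2-\sigma\ge(1-2\sigma)\lambda^2.$$

If $\lambda<1$, put $e=\lambda^{-1}-\lambda\le2\sigma$. Then $t\ge e-\sigma$, and $(2\lambda-1)t^+-\lambda^2t^-$ is nondecreasing in $t$. For $e\le\sigma$ we obtain

$$c_1\ge\lambda^2+\lambda^2(e-\sigma)-\sigma=(1-2\sigma)\lambda^2+(1-\lambda^2)(\lambda-\sigma).$$

For $e>\sigma$ we obtain

$$c_1\ge\lambda^2+(2\lambda-1)(e-\sigma)-\sigma=1-(1-\lambda)e-2\lambda\sigma\ge1-2\sigma.$$

Thus $c_1\ge(1-2\sigma)\lambda^2$ in every case. The substitution $(\lambda,t,t')\mapsto(\lambda^{-1},-t,-t')$ gives $c_2\ge(1-2\sigma)\lambda^{-2}$. This proves (3.3).

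Next, put $\sigma=\Delta/2$. By (ii), the partial sums of $\lambda_n/\mu_n-\mu_n/\lambda_n$, including the empty sum, lie in an interval of length $\Delta$. Hence there are $t_n\in[-\sigma,\sigma]$ with

$$t_n-t_{n-1}=\lambda_n/\mu_n-\mu_n/\lambda_n.$$

Let $\Phi_n(t;\mu)$ denote $\Phi_n(t)$ computed after scaling by $\mu$. By (i), the numbers $\eta_n=\max\{\mu_n/\mu_{n-1},\mu_{n-1}/\mu_n\}-1$ are summable. Scaling affects only the squared norms in $\Phi_n$, and $1-\sqrt\sigma>1/4$. So (3.1) gives

$$\Phi_{n-1}(t_{n-1};\mu_n)\le(1+4\eta_n)\Phi_{n-1}(t_{n-1};\mu_{n-1}).$$

Apply (3.3) after scaling by $\mu_n$. With $\Psi_n=\Phi_n(t_n;\mu_n)$, we find a constant $\delta>0$ such that

$$\Psi_n+\delta\big(\|p_n\|^2+\|q_n\|^2\big)\le(1+4\eta_n)\Psi_{n-1}.$$

Finally, Lemma 2.2 shows that $\{\Psi_n\}$ converges and $p_n,q_n\to0$. The iterates are bounded by (3.1), and then $L_n\to0$ by (2.2). Thus $\mu^{-1}\|x_n\|^2+\mu\|v_n\|^2$ converges, where $\mu=\lim\mu_n$. Lemma 2.4 gives the conclusion. □

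**Remark 3.2.** The choice $\mu_n=\lambda_n$ recovers (1.3). The steps may depend on the iterates, as long as (i) and (ii) hold.

For steps of period $\ell$, take $\mu_n=\mu$ with $\mu^2=\sum_{k=1}^\ell\lambda_k/\sum_{k=1}^\ell\lambda_k^{-1}$. The terms in (ii) sum to zero over a period, so (1.2) converges whenever

$$\sum_{k=1}^\ell\Big|\frac{\lambda_k}{\mu}-\frac{\mu}{\lambda_k}\Big|<2.$$

For two alternating steps $a<b$, this means $b/a<(3+\sqrt5)/2$.

**Theorem 3.3.** *Let $\{\lambda_n\}$ alternate between $a$ and $b$, where $0<a<b$.*

*(i) If $b/a<3+2\sqrt2$ and $f$ is partial quadratic, then (1.2) converges.*

*(ii) If $b/a\ge3+2\sqrt2$, then (1.2) fails to converge for the indicator functions of two lines in $\mathbb R^2$ and some starting point.*

**Proof.** (i) Center at a point of $Z$ and scale by $\sqrt{ab}$. The steps become $\kappa$ and $\kappa^{-1}$, where $1<\kappa<1+\sqrt2$. Hence $\sigma=(\kappa-\kappa^{-1})/2<1$. Put $t_n=\sigma$ if $\lambda_n=\kappa$, and $t_n=-\sigma$ otherwise. Then $t_n=t_{n-1}+s_n$.

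After centering, $W$ is a linear subspace and $\partial f(x)=Mx+W^\perp$ for $x\in W$. On the graph of $\partial f$, the bilinear form

$$[(x,v),(x',v')]=\langle x,v'\rangle=\langle x,Mx'\rangle$$

is symmetric and positive semidefinite. Write $|z|^2=[z,z]$, $z_n=(x_n,v_n)$ and $d_n=z_{n-1}-z_n$. Then

$$D(i,j)=\tfrac12|z_i-z_j|^2,\qquad R_n=(\kappa+\kappa^{-1})|z_n|^2,\qquad\langle p_i,q_j\rangle=\frac{\lambda_j}{\lambda_i}[d_i,d_j].$$

Set

$$C_n=2\sigma\kappa^2[d_{n-1},d_n]-(2\kappa+\sigma)|d_n|^2-(\kappa+\kappa^{-1})|z_n|^2.$$

Note that $\kappa^{-2}+2\sigma\kappa^{-1}=1$. If $\lambda_n=\kappa^{-1}$, inserting (2.4) in (3.2) bounds $\Phi_n(t_n)-\Phi_{n-1}(t_{n-1})$ by

$$-(1-\sigma)\|p_n\|^2-\kappa^2\|q_n\|^2+2\sigma\kappa\langle q_{n-1},q_n\rangle-\sigma\|q_{n-1}\|^2+C_n.$$

If $\lambda_n=\kappa$, inserting (2.5) gives the bound

$$-(1-\sigma)\|q_n\|^2-\kappa^2\|p_n\|^2+2\sigma\kappa\langle p_{n-1},p_n\rangle-\sigma\|p_{n-1}\|^2+C_n.$$

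Completing the square, we get in both cases

$$\Phi_n(t_n)-\Phi_{n-1}(t_{n-1})\le-(1-\sigma)\big(\|p_n\|^2+\|q_n\|^2\big)+C_n. \tag{3.4}$$

To absorb $C_n$, put $e_n=d_n+z_n/2$. Then

$$2[d_{n-1},d_n]=2[e_{n-1},d_n]-[z_n+d_n,d_n]\le|e_{n-1}|^2-[z_n,d_n],$$

and $[z_n,d_n]=|e_n|^2-|d_n|^2-|z_n|^2/4$. Therefore

$$C_n+\sigma\kappa^2\big(|e_n|^2-|e_{n-1}|^2\big)\le(\sigma\kappa^2-\sigma-2\kappa)|d_n|^2+\Big(\frac{\sigma\kappa^2}4-\kappa-\frac1\kappa\Big)|z_n|^2.$$

The right side is nonpositive, since $\sigma(\kappa^2-1)=2\sigma^2\kappa<2\kappa$ and $\sigma\kappa<4$. By (3.4), the sequence $\Psi_n=\Phi_n(t_n)+\sigma\kappa^2|e_n|^2$ satisfies

$$\Psi_n+(1-\sigma)\big(\|p_n\|^2+\|q_n\|^2\big)\le\Psi_{n-1}.$$

By (3.1) and Lemma 2.2, $\{\Psi_n\}$ converges, the iterates are bounded, and $p_n,q_n\to0$. Then $L_n\to0$ by (2.2). Also $|d_n|^2=\langle p_n,q_n\rangle\to0$ and

$$\tfrac12|z_n|^2=f(x_n)\le L_n+\langle v_n,q_n\rangle\to0.$$

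So $\Psi_n-V_n\to0$, and Lemma 2.4 applies.

(ii) Let $f$ and $g$ be the indicator functions of $\mathbb R(1,0)$ and $\mathbb R(1,\theta)$, where $\theta>0$. Write $x_n=(\xi_n,0)$ and $v_n=(0,\eta_n)$. Then (1.2) becomes

$$\begin{pmatrix}\xi_n\\\eta_n\end{pmatrix}=M(\lambda_n,\theta)\begin{pmatrix}\xi_{n-1}\\\eta_{n-1}\end{pmatrix},\qquad M(\lambda,\theta)=\frac1{1+\theta^2}\begin{pmatrix}1&-\theta\lambda\\\theta/\lambda&1\end{pmatrix}. \tag{3.5}$$

Take $\theta=\sqrt2$ and put $\rho=b/a+a/b\ge6$. The product over one period has determinant $1/9$ and trace $(2-2\rho)/9$. Its characteristic polynomial takes the value $(12-2\rho)/9\le0$ at $-1$. Hence it has a real eigenvalue at most $-1$, and the iteration started at a corresponding eigenvector does not converge. □

**Remark 3.4.** The bound $1$ on $\Delta$ in Theorem 3.1 cannot be raised above $\pi/2$. Let $\Delta=\kappa-\kappa^{-1}>\pi/2$. Use steps of period $2\ell$ with $\lambda_\ell=\kappa$, $\lambda_{2\ell}=\kappa^{-1}$, and the other steps equal to $1$. They satisfy (ii) with $\mu_n=1$.

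In (3.5), take $\theta=\tan\psi$. Let $J$ be the rotation by $\pi/2$ and put $N=J^{-1}M(\kappa,\theta)M(1,\theta)^{\ell-1}$. Since $M(\kappa^{-1},\theta)=J^{-1}M(\kappa,\theta)J$, the product over one period is $-N^2$. With $\chi=(\ell-1)\psi$, the matrix $N/\cos^\ell\psi$ has determinant $1$ and trace

$$2\cos\psi\sin\chi+(\kappa+\kappa^{-1})\sin\psi\cos\chi.$$

Choose $\psi$ so that $0<\chi<\pi/2$ and $\tan\chi\tan\psi=2/(\kappa+\kappa^{-1})$. The trace then equals $(4+\Delta^2\sin^2\psi)^{1/2}$, and $\ell\psi\to\pi/2$ as $\ell\to\infty$. The logarithm of the spectral radius of $N$ is

$$\operatorname{arsinh}\big(\tfrac12\Delta\sin\psi\big)+\ell\log\cos\psi=\tfrac12\psi\big(\Delta-\tfrac\pi2+o(1)\big).$$

This is positive for large $\ell$, so some orbit is unbounded.

We now turn to random steps.

**Theorem 3.5.** *Let $H$ be separable, and let $\{\lambda_n\}$ be independent and identically distributed in $[a,b]\subset(0,\infty)$. Put*

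$$\mu=\big(\mathbb E\lambda_1/\mathbb E\lambda_1^{-1}\big)^{1/2},\qquad\gamma=\lambda_1/\mu,\qquad m_\pm=\mathbb E\gamma^{\pm2}.$$

*(i) Let $f$ be partial affine. If $\max\{m_+,m_-\}\le2$, or if $b/a\le2+\sqrt3$, then (1.2) converges almost surely.*

*(ii) Let $f$ be arbitrary and put $\chi(t)=t^4/(1+t^2)$. If $\mathbb E\chi(\gamma)<1$ and $\mathbb E\chi(\gamma^{-1})<1$, then (1.2) converges almost surely.*

*(iii) If $m_++m_->4$, there are two closed subspaces of an infinite-dimensional separable Hilbert space and a starting point such that, for their indicator functions, $\{(x_n,v_n)\}$ is almost surely unbounded.*

**Proof.** Scale by $\mu$, and keep the notation $[a,b]$ for the scaled interval. Then

$$m:=\mathbb E\gamma=\mathbb E\gamma^{-1}\ge1,\qquad\mathbb Es_n=0,\qquad a\le1\le b.$$

Let $\mathcal F_n$ be generated by $\lambda_1,\dots,\lambda_n$. In formulas for step $n$, we write $\gamma$ for $\lambda_n$. For fixed $n$, the iterates depend continuously on $(\lambda_1,\dots,\lambda_n)\in[a,b]^n$. By this and (2.2), all random variables below are integrable.

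(i) Center at a point of $Z$. As $f$ is partial affine, differences of the $x_n$ are orthogonal to differences of the $v_n$. Thus $\langle p_i,q_j\rangle=0$ for all $i,j$, and Lemma 2.3 gives

$$\begin{aligned}V_n-V_{n-1}&\le-2s_nL_n-\gamma^2\|p_n\|^2-\gamma^{-2}\|q_n\|^2,\\L_n-L_{n-1}&\le\gamma^{-1}\langle q_{n-1},q_n\rangle-\gamma\|p_n\|^2,\\L_{n-1}-L_n&\le\gamma\langle p_{n-1},p_n\rangle-\gamma^{-1}\|q_n\|^2.\end{aligned} \tag{3.6}$$

The relations (2.1), (2.2) and (3.6) are invariant under the exchange

$$(x,p,L,\gamma)\leftrightarrow(v,q,-L,\gamma^{-1}).$$

Our estimates use only these relations, so we may assume $m_+\ge m_-$.

For $h\in[0,1]$, put

$$k=\frac{3h}{2(a+b)},\qquad\varphi(\gamma)=(1-k)\gamma^2+\frac{h\gamma}2,\qquad\psi(\gamma)=\gamma^{-2}+\frac h\gamma-k.$$

First, we show that $h$ can be chosen so that

$$k<1,\qquad\varphi,\psi>0\text{ on }[a,b],\qquad\mathbb E\varphi\le2+kab,\qquad\mathbb E\psi\le2-k. \tag{3.7}$$

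If $m_+\le2$, take $h=0$. Otherwise $m_+>2$ and $b/a\le2+\sqrt3$. Put $s(t)=t-t^{-1}$ and $\nu=\mathbb E[(\gamma-a)(b-\gamma)]\ge0$. Since $s'\ge1$ and $\mathbb Es(\gamma)=0$,

$$\nu\le\mathbb E\big[(s(\gamma)-s(a))(s(b)-s(\gamma))\big]=-s(a)s(b)-(m_++m_--2).$$

Moreover, $-s(a)s(b)=b/a+a/b-ab-(ab)^{-1}\le2$. Hence

$$m_++m_-+\nu\le4. \tag{3.8}$$

In particular, $1\le m_-<2$. Take $h=(2-m_-)/m\in(0,1]$. From $\sqrt2<b\le4a\le4$ we get $k\le6h/(5b)<1$. Therefore $\varphi>0$ and

$$\gamma\psi(\gamma)\ge\frac1b-\frac h5\ge\frac1{20}.$$

Finally, $\mathbb E\psi=2-k$, and (3.8) gives

$$\mathbb E\varphi-kab=m_++k\nu-hm=m_++m_-+k\nu-2\le2.$$

This proves (3.7).

Next, multiply the second inequality of (3.6) by $2\gamma\psi$ and the third by $2\varphi/\gamma$, and add them to the first. Since $2\gamma\psi-2\varphi/\gamma=h-2s_n$, we obtain

$$\begin{aligned}V_n+hL_n\le{}&V_{n-1}+hL_{n-1}-2s_nL_{n-1}+\varphi\|p_{n-1}\|^2+\psi\|q_{n-1}\|^2\\&-\big(2+kab+k(\gamma-a)(b-\gamma)\big)\|p_n\|^2-(2-k)\|q_n\|^2\\&-\varphi\|p_n-p_{n-1}\|^2-\psi\|q_n-q_{n-1}\|^2.\end{aligned}$$

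Define

$$\Psi_n=V_n+hL_n+(2+kab)\|p_n\|^2+(2-k)\|q_n\|^2.$$

By (2.2), $\Psi_n\ge V_n/2$. The step $\lambda_n$ is independent of $\mathcal F_{n-1}$, so (3.7) gives, for some $\delta>0$,

$$\mathbb E\big(\Psi_n+\delta\|p_n-p_{n-1}\|^2+\delta\|q_n-q_{n-1}\|^2\mid\mathcal F_{n-1}\big)\le\Psi_{n-1}.$$

By Lemma 2.2, almost surely $\{\Psi_n\}$ converges, the iterates are bounded, and $p_n-p_{n-1}\to0$, $q_n-q_{n-1}\to0$.

For fixed $\ell$, (2.1) now gives

$$x_n-x_{n+\ell}=\Big(\sum_{j=n+1}^{n+\ell}\lambda_j\Big)p_n+o(1).$$

Thus $\ell a\limsup\|p_n\|\le2\sup\|x_n\|$ for every $\ell$, so $p_n\to0$. In the same way $q_n\to0$. Hence $L_n\to0$ and $\{V_n\}$ converges almost surely. Apply this at each point of a countable dense subset of $Z$, and use Lemma 2.4.

(ii) Add to (2.3) the inequality (2.4) multiplied by $2/\gamma$ and the inequality (2.5) multiplied by $2\gamma$. This gives

$$\begin{aligned}V_n+\|p_n\|^2+\|q_n\|^2\le{}&V_{n-1}-2s_nL_{n-1}-2\gamma\langle p_{n-1},q_{n-1}\rangle\\&+2\langle r_n,\gamma p_{n-1}+\gamma^{-2}q_{n-1}\rangle-(1+\gamma^{-2})\|r_n\|^2.\end{aligned}$$

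Maximize over $r_n$ and use $\langle p_{n-1},q_{n-1}\rangle\ge0$. The right side is at most

$$V_{n-1}-2s_nL_{n-1}+\chi(\gamma)\|p_{n-1}\|^2+\chi(\gamma^{-1})\|q_{n-1}\|^2.$$

Lemma 2.2, applied to $V_n+\|p_n\|^2+\|q_n\|^2$, shows that almost surely $p_n,q_n\to0$ and $\{V_n\}$ converges. We conclude as in (i).

(iii) Put $\beta=(m_++m_-)/2-2>0$. For $\tau\in[1,2]$ and $\varepsilon>0$, define vectors in $\mathbb R^2$ by

$$\zeta_0(\tau)=(1,0),\qquad\zeta_n(\tau)=M(\lambda_n,\varepsilon\tau)\zeta_{n-1}(\tau).$$

For $\zeta=(\xi,\eta)$, (3.5) gives

$$\begin{aligned}\|M(\gamma,\varepsilon\tau)\zeta\|^2={}&\|\zeta\|^2-2\varepsilon\tau(\gamma-\gamma^{-1})\xi\eta\\&+\varepsilon^2\tau^2\big(\gamma^{-2}\xi^2+\gamma^2\eta^2-2\|\zeta\|^2\big)+O(\varepsilon^3)\|\zeta\|^2.\end{aligned} \tag{3.9}$$

Fix $T>0$, put $N=\lfloor T/\varepsilon^2\rfloor$, and let $\varepsilon\to0$. We compute the first two moments of $\int_1^2\|\zeta_N(\tau)\|^2d\tau$.

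Give the space of quadratic forms on $\mathbb R^2$ the normalized $L^2$ inner product of the unit circle. On this space let

$$(G_\varepsilon P)(\zeta)=\mathbb EP\big(M(\gamma,\varepsilon\tau)\zeta\big).$$

Since $\mathbb E\gamma=\mathbb E\gamma^{-1}=m$, the first-order term $G'$ is $m\tau$ times differentiation in the angle. It is skew-adjoint, with kernel spanned by $\|\zeta\|^2$. The coefficient of $\varepsilon^2$ in (3.9), averaged over $\gamma$ and the circle, is $\beta\tau^2$. By independence and Lemma 2.5,

$$\mathbb E\|\zeta_N(\tau)\|^2\to e^{\beta T\tau^2}.$$

For $\tau\ne\tau'$, use the polynomials $P(\zeta,\zeta')$ that are quadratic forms in each variable, with the normalized $L^2$ inner product of the torus, and put

$$(G_\varepsilon P)(\zeta,\zeta')=\mathbb EP\big(M(\gamma,\varepsilon\tau)\zeta,\,M(\gamma,\varepsilon\tau')\zeta'\big).$$

Now $G'$ is skew-adjoint with eigenvalues $im(j\tau+j'\tau')$, where $j,j'\in\{0,\pm2\}$. Its kernel is therefore spanned by $\|\zeta\|^2\|\zeta'\|^2$. In the product of two copies of (3.9), the mixed second-order term is a multiple of $\xi\eta\xi'\eta'$, which has mean zero on the torus. Lemma 2.5 gives

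$$\mathbb E\big(\|\zeta_N(\tau)\|^2\|\zeta_N(\tau')\|^2\big)\to e^{\beta T(\tau^2+\tau'^2)}.$$

Also, (3.9) and $\mathbb E(\gamma-\gamma^{-1})=0$ imply

$$\mathbb E\|M(\gamma,\varepsilon\tau)\zeta\|^4\le(1+C\varepsilon^2)\|\zeta\|^4$$

with $C$ independent of $\tau$. Hence $\mathbb E\|\zeta_N(\tau)\|^4\le e^{CT}$, and dominated convergence applies to both moments. It follows that

$$\int_1^2\|\zeta_N(\tau)\|^2d\tau\to\int_1^2e^{\beta T\tau^2}d\tau\quad\text{in mean square}.$$

The limit is arbitrarily large for large $T$. So for each $j\ge1$ there are $\varepsilon_j\in(0,1)$ and $N_j$ for which the integral on the left is at least $8^j$ with probability at least $1-2^{-j}$.

Let $H=\bigoplus_{j\ge1}L^2([1,2];\mathbb R^2)$. Let $f$ be the indicator function of the subspace on which all second coordinates vanish. Let $g$ be the indicator function of the subspace on which, in the $j$th summand, the second coordinate is $\varepsilon_j\tau$ times the first. The projections act pointwise, so (1.2) reduces to (3.5) for each $j$ and $\tau$.

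Start from $x_0=(2^{-j}(1,0))_{j\ge1}$ and $v_0=0$. By the Borel–Cantelli lemma, almost surely $V_{N_j}\ge2^j$ for all large $j$. □

**Corollary 3.6.** *Consider all solvable problems (1.1) in separable Hilbert spaces with $f$ partial affine, and independent identically distributed steps in $[a,b]\subset(0,\infty)$.*

*(i) The algorithm (1.2) converges almost surely for all these problems, all starting points and all laws on $[a,b]$ if and only if $b/a\le2+\sqrt3$.*

*(ii) Fix a law for which $\log\lambda_1$ is symmetric about its mean. Then (1.2) converges almost surely for all these problems and all starting points if and only if*

$$\mathbb E\lambda_1^2\;\mathbb E\lambda_1^{-2}\le4.$$

*For such a law, $\mathbb E\lambda_1^2\,\mathbb E\lambda_1^{-2}<9/4$ is sufficient for arbitrary convex $f$.*

**Proof.** In (ii), $\gamma$ and $\gamma^{-1}$ have the same law, so

$$m_+=m_-=(\mathbb E\lambda_1^2\,\mathbb E\lambda_1^{-2})^{1/2}.$$

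Also $\chi(t)+\chi(t^{-1})=t^2+t^{-2}-1$, so $\mathbb E\chi(\gamma^{\pm1})=m_+-1/2$. Thus (ii) follows from Theorem 3.5.

Sufficiency in (i) is Theorem 3.5(i). For necessity, give $a$ and $b$ equal probability. Then $m_++m_-=b/a+a/b$, which exceeds $4$ when $b/a>2+\sqrt3$. □

**Remark 3.7.** If $\log\lambda_1$ is uniform on $[\log a,\log b]$, the exact condition in (ii) is $\sinh\ell\le2\ell$, where $\ell=\log(b/a)$. The largest admissible ratio $b/a$ is about $8.82$.

We have not determined the exact thresholds for arbitrary convex $f$. For alternating steps, that threshold lies between $(3+\sqrt5)/2$ and $3+2\sqrt2$. For an individual nonsymmetric law, parts (i) and (iii) of Theorem 3.5 can leave a gap. All the convergence proofs use function values, and we make no claim for general monotone operators.

## 4. Applications

Let $F,G$ be proper, convex and lower semicontinuous functions on Euclidean spaces, and let $K_1,K_2$ be matrices. Consider the problem

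$$\min\{F(u)+G(z):K_1u+K_2z=c\}. \tag{4.1}$$

Its augmented Lagrangian is

$$\mathcal L_\lambda(u,z,x)=F(u)+G(z)+\langle x,K_1u+K_2z-c\rangle+\frac\lambda2\|K_1u+K_2z-c\|^2.$$

ADMM with penalties $\lambda_n$ is the iteration

$$\begin{aligned}u_n&\in\operatorname{argmin}_u\mathcal L_{\lambda_n}(u,z_{n-1},x_{n-1}),\\z_n&\in\operatorname{argmin}_z\mathcal L_{\lambda_n}(u_n,z,x_{n-1}),\\x_n&=x_{n-1}+\lambda_n(K_1u_n+K_2z_n-c).\end{aligned}$$

**Theorem 4.1.** *Suppose that $\mathcal L_0$ has a saddle point and that the minima above are attained. Assume one of the following:*

*(a) the penalties satisfy the hypotheses of Theorem 3.1 or Theorem 3.5(ii);*

*(b) $G$ is partial quadratic and the penalties alternate between $a$ and $b$, with $1<b/a<3+2\sqrt2$;*

*(c) $G$ is partial affine and the penalties satisfy the hypotheses of Theorem 3.5(i).*

*Then $\{x_n\}$ converges to a dual solution, $K_1u_n+K_2z_n\to c$, and $F(u_n)+G(z_n)$ tends to the optimal value of (4.1). For random penalties these statements hold almost surely.*

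**Proof.** We use the classical dual description of ADMM; see [8]. Put

$$f(x)=G^*(-K_2^\top x)+\langle c,x\rangle,\qquad g(x)=F^*(-K_1^\top x).$$

A saddle point $(u_*,z_*,x_*)$ gives $(x_*,c-K_2z_*)\in Z$. In finite dimensions, $f$ is partial quadratic, respectively partial affine, whenever $G$ is. Set

$$v_n=c-K_2z_n,\qquad w_n=-K_1u_n,\qquad y_n=x_{n-1}-\lambda_n(w_n+v_{n-1}).$$

The optimality conditions of the subproblems are

$$-K_1^\top y_n\in\partial F(u_n),\qquad-K_2^\top x_n\in\partial G(z_n).$$

They imply $w_n\in\partial g(y_n)$ and $v_n\in\partial f(x_n)$, so (1.2) holds from the starting point $(x_1,v_1)$ onward. By Section 3, applied conditionally on $\lambda_1$ in the random case, $(x_n,v_n)$ converges to a point of $Z$. In particular, the limit of $\{x_n\}$ minimizes $f+g$ and is a dual solution.

By (2.1), $p_n=c-K_1u_n-K_2z_n\to0$ and $q_n\to0$. The saddle point inequality and the two optimality conditions give

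$$\langle x_*,p_n\rangle\le F(u_n)+G(z_n)-F(u_*)-G(z_*)\le\langle x_n,p_n\rangle-\langle q_n,K_1u_*+w_n\rangle.$$

Both bounds tend to zero. □

Every finite sum of subdifferentials can be put in the partial affine form by passing to a product space [2]. This also covers the common solution problem of [1] when the operators are subdifferentials and $S$ is a proximal mapping.

**Theorem 4.2.** *Let $H$ be separable, and let $\phi_1,\dots,\phi_\ell$ be proper, convex and lower semicontinuous. Suppose that $\sum_i\partial\phi_i$ has a zero. Given $x_0$ and $v_{1,0},\dots,v_{\ell,0}$ with $\sum_iv_{i,0}=0$, define*

$$y_{i,n}=J^{\partial\phi_i}_{\lambda_n}(x_{n-1}-\lambda_nv_{i,n-1}),\quad x_n=\frac1\ell\sum_iy_{i,n},\quad v_{i,n}=v_{i,n-1}+\frac{y_{i,n}-x_n}{\lambda_n}.$$

*If the steps satisfy the hypotheses of Theorem 3.1, Theorem 3.3(i) or Theorem 3.5(i), then $\{x_n\}$ converges weakly to a zero of $\sum_i\partial\phi_i$, almost surely in the random case.*

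*In particular, let $\ell=3$, $A=\partial\phi_1$, $B=\partial\phi_2$ and $S=J_1^{\partial\phi_3}$. If $(A+B)^{-1}0\cap\operatorname{Fix}S$ is nonempty, then the limit belongs to this intersection.*

**Proof.** On $H^\ell$, let $f$ be the indicator function of the diagonal and put $g(y)=\sum_i\phi_i(y_i)$. Then $f$ is partial affine, $Z\ne\emptyset$, and the iteration is (1.2). The first assertion follows from Section 3.

For the second, choose a common solution $x_*$ and $v_*\in Ax_*$ with $-v_*\in Bx_*$. The point $x_*$ minimizes each of the three functions

$$\phi_1-\langle v_*,\cdot\rangle,\qquad\phi_2+\langle v_*,\cdot\rangle,\qquad\phi_3.$$

The limit of $\{x_n\}$ minimizes their sum, so it also minimizes each of them. It is therefore a zero of $A+B$ and a fixed point of $S$. □
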